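# Distributed Convex Pairwise Learning with Near-Optimal Data Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking, AUC maximization and metric learning minimize a loss averaged over pairs of examples. When the two members of a pair lie on different clients, a general loss can be evaluated only after one of them is transmitted. Existing dimension-free guarantees for convex Lipschitz losses transmit $O(1/\epsilon^2)$ examples to reach accuracy $\epsilon$. At statistical precision, this is as costly as pooling the data.

We show that the optimal number is $\widetilde\Theta(1/\epsilon)$. First, for smooth losses, we design an accelerated method that tracks the gradient at all dyadic time scales and has a proximal term at each scale. Second, we extend it to nonsmooth losses. With $n$ examples on each side, it attains excess population risk $O(1/\sqrt n)$ after transmitting only $\widetilde O(\sqrt n)$ examples. Third, we prove lower bounds that match up to logarithmic factors, with and without smoothness or strong convexity. The bounds also determine the trade-off between the numbers of examples that the two sides transmit.

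## 1 Introduction

Many learning criteria compare two examples at a time (Clémençon et al., 2008). Given data sets $\mathcal S_1,\mathcal S_2$ with empirical distributions $P,Q$, the training problem is

$$
\min_{w\in W}F(w)=\mathbb E_{z\sim P}\,\mathbb E_{z'\sim Q}\,f(w;z,z'),\tag{1}
$$

where $W\subseteq\mathbb R^d$ is closed and convex. In AUC maximization, the two sets contain the positive and the negative examples. In metric learning, they coincide.

With a pointwise loss, clients can compute the gradient without moving any example. Problem (1) has no such decomposition, so algorithms for general pairwise losses swap or repartition examples during training (Colin et al., 2016, 2026; Vogel et al., 2019). This raises a basic question: *how many examples must leave their owners in order to solve (1)?*

For convex Lipschitz losses, stochastic gradient descent needs $O(1/\epsilon^2)$ examples (Yang et al., 2021), and we know of no better published dimension-free bound. Gopalan et al. (2025) recently showed that *estimating* a single pairwise mean needs only $O(1/\epsilon)$ examples. Optimization, however, asks for many adaptively chosen means, and an example that has influenced the iterates no longer gives an unbiased estimate. Using their estimator with $b$ fresh examples per step inside accelerated SGD (Lan, 2012), after smoothing, gives error $O(1/T+1/(b\sqrt T))$ in $T$ steps. This still costs $\epsilon^{-3/2}$ examples.

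We answer the question up to logarithmic factors, through three contributions.

**Smooth Pairwise Objectives.** We write the gradient as a telescoping sum over dyadic time scales. The term at scale $2^\ell$ is refreshed every $2^\ell$ steps using $O(2^\ell)$ examples, so all scales cost the same. An estimate that is kept for many steps becomes correlated with the iterates. We control this correlation by pulling the iterates toward their average over the previous block, at every scale. The resulting number of examples is, up to logarithms, the square root of the number used by SGD.

**Nonsmooth Pairwise Objectives.** For Lipschitz losses, $O(\epsilon^{-1}\log^2(1/\epsilon))$ examples suffice in every dimension. The number of model-sized vectors sent by each client obeys the same bound. The centralized statistical rate is attained with $O(\sqrt n\log^3 n)$ transmitted examples.

**Lower Bounds.** Suppose the two sides transmit $s_1$ and $s_2$ examples. We show that the threshold for accuracy $\epsilon$ is

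$$
(1+s_1)(1+s_2)=\widetilde\Theta(\Lambda^2),
$$

with $\Lambda$ as in Table 1. In particular, the optimal total is $\widetilde\Theta(\Lambda)$.

| Setting | $\Lambda$ |
|---|---|
| (S1) smooth, convex | $\sqrt{LR^2/\epsilon}+\sigma R/\epsilon$ |
| (S2) smooth, strongly convex | $\sqrt{L/\mu}+\sigma/\sqrt{\mu\epsilon}$ |
| (N1) Lipschitz, convex | $GR/\epsilon$ |
| (N2) Lipschitz, regularized | $G/\sqrt{\mu\epsilon}$ |

*Table 1. The optimal number of transmitted examples, up to logarithms. SGD on sampled pairs uses $\widetilde O(\Lambda^2)$. The parameters are defined in Assumptions 4.1 and 5.1.*

## 2 Related Work

### 2.1 Distributed Pairwise Estimation and Learning

**General Losses.** Colin et al. (2016) proposed gossip dual averaging, in which nodes swap examples while optimizing. Their bound is of order $T^{-1/2}$ plus a bias term. Colin et al. (2026) proved that the bias vanishes and gave a lower bound for their decentralized setting. Vogel et al. (2019) quantified how repartitioning reduces the variance of distributed $U$-statistics and applied it to SGD.

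The closest work is Gopalan et al. (2025). They introduced the two-sided estimator of Lemma 3.1 for scalar functions and proved matching lower bounds for estimation, including a product trade-off between the two parties. We use their estimator, and our lower bounds with linear losses are optimization versions of this phenomenon. Our main contribution is the upper bound, which shows that convex optimization costs only logarithmic factors more than one estimate.

**Score-Based Losses.** If the loss depends on each example through a scalar score, clients can exchange scores instead of examples (Guo et al., 2023; Vangapally et al., 2026). These analyses handle stale information by comparing the current iterate with a point fixed before that information was sampled. Lemma 4.3 applies this device at every scale. We assume no score structure.

### 2.2 Acceleration and Variance Reduction

With a single scale, our updates take the form of the gradient extrapolation method of Lan and Zhou (2018). Control variates at a snapshot come from SVRG (Johnson and Zhang, 2013), and a pull toward the snapshot comes from Katyusha (Allen-Zhu, 2017). Nested and tree-structured gradient differences appear in Zhou et al. (2018) and Asi et al. (2021). The new ingredient here is a proximal term at every scale in both sequences of an accelerated method, so that the overheads of the scales add instead of multiplying.

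Paing and Jacot (2026) show that optimization costs about one gradient evaluation when accuracy is more expensive than under Monte Carlo sampling. We work in the opposite regime, where it is quadratically cheaper.

## 3 Preliminaries and Notations

The examples are spread arbitrarily over clients, and a server knows how many each client holds. An example is *released* when it is sent to the server, which may broadcast it. A party can compute with $f(\cdot;z,z')$ only if it holds or has received both examples. In a *round*, the server broadcasts a message and each client replies.

**Notations.** Let $w_*$ minimize $F$ on $W$, and put $F_*=F(w_*)$. An output $w\in W$ has *accuracy* $\epsilon$ if $\mathbb EF(w)-F_*\le\epsilon$. We write $\lg a=\log(2+a)$. For $\phi:\mathcal S_1\times\mathcal S_2\to\mathbb R^d$, define

$$
\bar\phi=(P\otimes Q)\phi,\qquad \|\phi\|_2^2=(P\otimes Q)\|\phi\|^2,\qquad \operatorname{Var}(\phi)=\|\phi-\bar\phi\|_2^2 .
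$$

The symbol $\nabla f(w)$ denotes the function $(z,z')\mapsto\nabla f(w;z,z')$.

Our algorithms access the data only through calls $\mathsf{Est}(\phi,q)$, where $q\ge1$ is the *quality*. A call uses fresh randomness and returns a vector with

$$
\mathbb E\,\mathsf{Est}(\phi,q)=\bar\phi,\qquad \mathbb E\|\mathsf{Est}(\phi,q)-\bar\phi\|^2\le\operatorname{Var}(\phi)/q .\tag{2}
$$

**Lemma 3.1.** *Let $\hat P,\hat Q$ be the empirical distributions of $b_1,b_2$ independent draws from $P,Q$. The two-sided estimator*

$$
(P\otimes\hat Q)\phi+(\hat P\otimes Q)\phi-(\hat P\otimes\hat Q)\phi\tag{3}
$$

*has quality $b_1b_2$. The one-sided estimator $(P\otimes\hat Q)\phi$ has quality $b_2$. The average of $\phi$ over $b$ independent pairs has quality $b$.*

Once the draws are released, every pair in (3) has a released member. Each client therefore computes its share of the first two terms and returns one vector. The server computes the third.

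The qualities $q_1,q_2,\dots$ of our calls are fixed in advance, and each $\phi$ is specified by at most two points of $W$. We call $C=\sum_i\sqrt{q_i}$ the *budget* of the algorithm.

**Lemma 3.2.** *An algorithm with budget $C\ge1$ can be implemented in each of the following ways.*

1. *It releases at most $4C$ examples. Each call then takes one round and $O(1)$ vectors per client. There are at most $C$ calls.*
2. *It releases at most $s_i$ examples of $\mathcal S_i$, for any integers $s_1,s_2\ge0$ with $(1+s_1)(1+s_2)\ge16C^2$.*
3. *For any $h\ge1$, it releases at most $4hC$ examples and uses $O(1+C/h)$ rounds.*
4. *It takes $O(D+\sqrt D\,C)$ time steps on a known network of diameter $D$. Here one node acts as the server, and each edge carries one index, example or vector per direction per step.*
5. *For losses of $r$ examples, averaged over a product of $r$ empirical distributions, it releases at most $4rC$ examples.*

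It remains to find algorithms with a small budget.

## 4 Smooth Objective

**Assumption 4.1.** Each $f(\cdot;z,z')$ is convex and $L$-smooth on $\mathbb R^d$, and $\operatorname{Var}(\nabla f(w_*))\le\sigma^2$. In addition, one of the following holds.

- **(S1)** $W$ has diameter at most $R$, and $\epsilon\le LR^2$.
- **(S2)** $F$ is $\mu$-strongly convex on $W$ with $\mu\le L$. A point $y_0\in W$ with $F(y_0)-F_*\le\Delta$ is given, and $\epsilon\le\Delta$.

**Remark.** The condition $\epsilon\le LR^2$ can always be met by enlarging $L$. No similarity between clients is assumed.

A stage starts from $w_0\in W$ and produces two sequences $w_t,x_t$ for $t=1,\dots,T=2^J$. For each level $\ell=0,\dots,J$, split these steps into consecutive blocks of length $2^\ell$. Define the *anchors* $u_t^\ell$ and $v_t^\ell$ as the averages of $w$ and of $x$ over the level-$\ell$ block preceding the one that contains $t$. In the first block, both equal $w_0$. With $x_0=w_0$, this gives

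$$
u_t^0=w_{t-1},\qquad v_t^0=x_{t-1},\qquad u_t^J=v_t^J=w_0 .
$$

The gradient then decomposes as

$$
\nabla F(x_{t-1})=\nabla F(w_0)+\sum_{\ell<J}\big[\nabla F(v_t^\ell)-\nabla F(v_t^{\ell+1})\big].\tag{4}
$$

The $\ell$-th difference is constant on each level-$\ell$ block, so we estimate it once per block. The anchors receive weights

$$
p_\ell=2^{-\ell}\quad(\ell<J),\qquad p_J=J2^{-J},\qquad\text{so that}\quad\sum_{\ell=0}^J2^\ell p_\ell=2J .
$$

---

**Algorithm 1: One Stage Multiscale, $\mathrm{OSM}(w_0,J,q)$**

Set $T=2^J$, $\tau=T/J$, $\alpha=192L/\tau$, $\beta=\tau/16$ and $x_{-1}=x_0=w_0$.

Set $g^J=\mathsf{Est}(\nabla f(w_0),q)$. For $t=1,\dots,T$:

1. For each $\ell<J$ such that $t$ starts a level-$\ell$ block, refresh $g^\ell=\mathsf{Est}\big(\nabla f(v_t^\ell)-\nabla f(v_t^{\ell+1}),\,4^\ell\big)$.
2. Set $c_t=\mathsf{Est}\big(\nabla f(x_{t-1})-\nabla f(x_{t-2}),\,1\big)$ and $g_t=c_t+\sum_{\ell=0}^Jg^\ell$.
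3. Set $w_t=\arg\min_{w\in W}\big\{\langle g_t,w\rangle+\frac\alpha2\sum_\ell p_\ell\|w-u_t^\ell\|^2\big\}$.
4. Set $x_t=\big(w_t+\beta\sum_\ell p_\ell v_t^\ell\big)\big/\big(1+\beta\sum_\ell p_\ell\big)$.

Return $\bar x=\frac1T\sum_tx_t$.

---

**Algorithm 2: Stagewise Multiscale Method**

1. Under (S1), set $\Delta=LR^2$ and pick any $y\in W$. Compute $g=\mathsf{Est}\big(\nabla f(y),\,4(1+\sigma/(LR))^2\big)$ and take $y_0\in\arg\min_{w\in W}\langle g,w\rangle$.
2. For $k=1,\dots,K=\lceil\log_2(\Delta/\epsilon)\rceil$:
   - Set $\epsilon_k=2^{-k}\Delta$. Set $\rho_k^2=R^2$ under (S1) and $\rho_k^2=4\epsilon_k/\mu$ under (S2).
   - Let $J_k$ be the least positive integer with $\tau_k:=2^{J_k}/J_k\ge24\sqrt{L\rho_k^2/\epsilon_k}$.
   - Set $q_k=\tau_k^2\big(1+\sigma^2/(32L\epsilon_k)\big)$ and $y_k=\mathrm{OSM}(y_{k-1},J_k,q_k)$.
3. Return $y_K$.

---

Step 3 of Algorithm 1 is one Euclidean projection. All iterates and anchors lie in $W$.

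For the analysis, let $B(v,x)=F(v)-F(x)-\langle\nabla F(x),v-x\rangle$ and $\Delta_0=F(w_0)-F_*$. Define

$$
U_\ell=p_\ell\sum_t\|w_t-u_t^\ell\|^2,\qquad V_\ell=p_\ell\sum_tB(v_t^\ell,x_t),\qquad \mathcal E=\sum_t\langle\nabla F(x_t)-g_t,\,w_t-w_*\rangle .
$$

The first lemma shows that the updates produce two negative terms at every scale.

**Lemma 4.2.** *Under Assumption 4.1, every run of Algorithm 1 satisfies*

$$
\sum_t\big(F(x_t)-F_*\big)\le J\big(\alpha\|w_0-w_*\|^2+2\beta\Delta_0\big)-\frac\alpha2\|w_T-w_*\|^2-\sum_\ell\Big(\frac\alpha2U_\ell+\beta V_\ell\Big)+\mathcal E .
$$

The second bounds the estimation error by the same terms.

**Lemma 4.3.** *Under Assumption 4.1,*

$$
\mathbb E\,\mathcal E\le\mathbb E\Big[\frac\alpha2\|w_T-w_*\|^2+\sum_\ell\Big(\frac\alpha2U_\ell+\frac{12L}\alpha V_\ell\Big)\Big]+\frac{T^2}{\alpha Jq}\big(2\sigma^2+4L\Delta_0\big).
$$

Since $\alpha\beta=12L$, these terms cancel, which gives the guarantee for one stage.

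**Lemma 4.4.** *Under Assumption 4.1, if $q\ge\tau^2$, then Algorithm 1 satisfies*

$$
\mathbb EF(\bar x)-F_*\le\frac{\Delta_0}6+\frac{192L\|w_0-w_*\|^2}{\tau^2}+\frac{\tau^2\sigma^2}{96Lq}.
$$

*It makes at most $3T$ calls, and its budget is $(J+1)T+\sqrt q$.*

**Remark.** The term $V_\ell$ pays for the variance of the estimates at scale $2^\ell$. The term $U_\ell$ pays for their correlation with later iterates. Having both at all scales multiplies the initial potential by only $2J$.

**Theorem 4.5.** *Under Assumption 4.1, Algorithm 2 has accuracy $\epsilon$.*

*Under (S1), with $A=\sqrt{LR^2/\epsilon}$, it makes $O(A\lg A)$ calls and has budget*

$$
O\big(A\lg^2A+\sigma R/\epsilon\big).
$$

*Under (S2), with $\kappa=L/\mu$, it makes $O(\sqrt\kappa\,\lg\kappa\,\lg(\Delta/\epsilon))$ calls and has budget*

$$
O\big(\sqrt\kappa\,\lg^2\kappa\,\lg(\Delta/\epsilon)+\sigma/\sqrt{\mu\epsilon}\big).
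$$

**Remark. Efficiency:** By Lemma 3.2(1), the budget bounds the number of released examples up to a constant. The terms involving $\sigma$ carry no logarithm. The number of rounds is within one logarithmic factor of accelerated gradient descent with exact gradients.

## 5 Nonsmooth Objective

**Assumption 5.1.** Each $\psi(\cdot;z,z')$ is convex and $G$-Lipschitz on $\mathbb R^d$, and one of the following holds.

- **(N1)** $f=\psi$, the set $W$ has diameter at most $R$, and $\epsilon\le GR$.
- **(N2)** $f=\psi+\frac\mu2\|w-y_0\|^2$ for a given $y_0\in W$, and $\epsilon\le G^2/\mu$.

We replace the loss of each pair by its Moreau envelope

$$
\psi^\lambda(w;z,z')=\min_{y\in\mathbb R^d}\Big\{\psi(y;z,z')+\frac{\|y-w\|^2}{2\lambda}\Big\},\qquad\lambda=\epsilon/G^2 .
$$

A party that has the pair obtains $\nabla\psi^\lambda$ by one local proximal computation. For the hinge loss of a linear ranking function, this has a closed form.

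**Theorem 5.2.** *Under Assumption 5.1, run Algorithm 2 on the smoothed losses with target $\epsilon/2$. The output has accuracy $\epsilon$ for (1). The budget is $O(\Lambda\lg^2\Lambda)$ under (N1) and $O(\Lambda\lg^3\Lambda)$ under (N2).*

An approximate empirical minimizer need not generalize in high dimension. To obtain a statistical guarantee, we combine Theorem 5.2 with the localization scheme of Feldman et al. (2020).

**Theorem 5.3.** *Let $\mathcal S_1,\mathcal S_2$ be independent i.i.d. samples of size $n\ge2$ from two unknown distributions. Let $\psi$ be convex and $G$-Lipschitz, let $W$ have diameter at most $R$, and let $\mathcal L(w)=\mathbb E\psi(w;z,z')$ be the population risk. There is an algorithm that releases $O(\sqrt n\lg^3n)$ examples, uses at most as many rounds, and returns $y\in W$ with*

$$
\mathbb E\mathcal L(y)-\min_W\mathcal L\le20\,GR/\sqrt n .
$$

**Remark. Comparison to Prior Work:** At this accuracy, a bound of order $1/\epsilon^2$ permits releasing a constant fraction of the data. Theorem 5.3 releases a fraction $\widetilde O(n^{-1/2})$.

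**Unequal Costs:** Positive examples are often more sensitive than negative ones. By Lemma 3.2(2), accuracy $\epsilon$ is reachable by releasing $s$ positives and $\widetilde O(\epsilon^{-2}/(1+s))$ negatives.

**Networks:** By Lemma 3.2(4), accuracy $\epsilon$ takes $\widetilde O(D+\sqrt D/\epsilon)$ communication steps. Unlike gossip methods, this protocol uses a coordinating node and a spanning tree.

## 6 Lower Bounds

Let one client hold $\mathcal S_1$ and another hold $\mathcal S_2$. In the *release model*, a randomized algorithm adaptively selects examples to release. It sees the entire function $f(\cdot;z,z')$ for every pair with a released member, and nothing else about the losses. Computation and rounds are free. The algorithms above fit this model.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Fix one of the four settings, with $\Delta\ge\max\{2\epsilon,\sigma^2/\mu\}$ in (S2). Suppose an algorithm releases at most $s_i$ examples of $\mathcal S_i$ and has accuracy $\epsilon$ on all instances with $d=1$ and $|\mathcal S_i|=8(1+s_i)$. Then*

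$$
(1+s_1)(1+s_2)\ge c\Lambda^2 .
$$

*In the setting of Theorem 5.3, every algorithm with these release limits has worst-case expected excess risk at least $GR\big/\big(208\sqrt{(1+s_1)(1+s_2)}\big)$.*

**Remark.** Together with Lemma 3.2(2), Theorems 4.5 and 5.2 match this bound along the whole trade-off curve, up to logarithms. The last statement shows that excess risk $O(GR/\sqrt n)$ requires $\Omega(\sqrt n)$ releases.

Arbitrary encodings of the data do not help in the worst case.

**Theorem 6.2.** *Let $m=\lfloor GR/(6\epsilon)\rfloor\ge1$. There is a known loss satisfying (N1), with $d=1$ and examples of at most $2m$ bits, for which every two-party protocol with accuracy $\epsilon$ communicates $\Omega(m^2)$ bits. This is the length of $\Omega(GR/\epsilon)$ examples.*

## 7 Conclusion

We determined, up to logarithmic factors, how many examples must be exchanged to minimize a convex pairwise objective. In four standard settings, the answer is the square root of the number used by SGD. The upper bounds come from one accelerated method, which needs only a mean estimator whose error is inversely proportional to its cost.

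## 8 Limitations and Future Work

Logarithmic gaps remain between the upper and lower bounds. We do not prove that the trade-off with rounds, or the dependence on the network diameter, is optimal. The lower bounds are worst-case over losses, and structured losses can be easier. The upper bounds count real vectors without modeling their precision. Finally, gradients reveal information about unreleased examples, so a small number of releases is not a formal privacy guarantee.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $q$, $C$ | Quality of a call; sum of $\sqrt q$ over all calls |
| $T=2^J$, $\tau=T/J$ | Length of a stage; effective length |
| $u_t^\ell$, $v_t^\ell$ | Averages of $w$ and $x$ over the previous level-$\ell$ block |
| $B$ | Bregman divergence of $F$ |
| $U_\ell$, $V_\ell$ | Weighted movement of $w$ and $x$ at level $\ell$ |
| $s_1$, $s_2$ | Numbers of examples released from $\mathcal S_1$ and $\mathcal S_2$ |

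## Appendix B. Analysis of the Estimators

### B.1 Proof of Lemma 3.1

Let

$$
\phi^\circ(z,z')=\phi(z,z')-Q\phi(z,\cdot)-P\phi(\cdot,z')+\bar\phi .
$$

This function has mean zero in either argument when the other is fixed. It is therefore orthogonal to $\phi-\bar\phi-\phi^\circ$, which is a sum of functions of one argument. Hence $\|\phi^\circ\|_2^2\le\operatorname{Var}(\phi)$.

The estimator (3) equals

$$
\bar\phi-\frac1{b_1b_2}\sum_{i,j}\phi^\circ(z_i,z_j').
$$

The summands have mean zero. Two distinct summands are uncorrelated, as one sees by integrating out a draw that occurs in only one of them. The mean squared error is thus $\|\phi^\circ\|_2^2/(b_1b_2)$.

The other two estimators average independent unbiased terms, each with variance at most $\operatorname{Var}(\phi)$. ∎

### B.2 Proof of Lemma 3.2

The schedule of qualities is fixed, so all draws can be released at the start. Each draw is used in one call only. We repeatedly use $\lceil a\rceil\le2a$ for $a\ge1$.

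**(1)** Use (3) with $b_1=b_2=\lceil\sqrt q\rceil$. Every call contributes at least $1$ to $C$.

**(2)** By symmetry, assume $s_1\le s_2$. Then $1+s_2\ge4C$, so $s_2\ge(1+s_2)/2\ge2C$. Put $h=s_2/(2C)\ge1$.

If $q\le h^2$, use the one-sided estimator with $b_2=\lceil q\rceil$. Otherwise, use (3) with $b_1=\lceil\sqrt q/h\rceil$ and $b_2=\lceil h\sqrt q\rceil$. In both cases, the call releases at most $2\sqrt q/h$ examples of $\mathcal S_1$ and at most $2h\sqrt q$ of $\mathcal S_2$.

The totals are at most $4C^2/s_2$ and $s_2$. Since $(1+s_1)s_2\ge8C^2$, the first total is an integer smaller than $1+s_1$.

**(3)** If $q\le h^2$, the server averages over $\lceil q\rceil$ released pairs. This costs at most $4h\sqrt q$ examples and no further round. The remaining calls are handled as in (1), and there are at most $C/h$ of them.

**(4)** Apply (3) with $h=\sqrt D$ on a breadth-first tree rooted at the server. By pipelining, it takes $O(D+hC)$ steps to announce the sampled indices, collect the examples and broadcast them. Each of the at most $C/h$ remaining calls needs one broadcast and one summation up the tree, which take $O(D)$ steps.

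**(5)** Draw $b=\max\{4,\lceil\sqrt q\rceil\}\le4\sqrt q$ examples from each of $P_1,\dots,P_r$. Let $\hat\Pi$ be the product of their empirical distributions. Let $\hat\Pi_j$ be the same product with its $j$-th factor replaced by $P_j$. Use the estimator

$$
\sum_j\hat\Pi_j\phi-(r-1)\hat\Pi\phi .
$$

Every tuple in it has at most one unreleased member.

Write the Hoeffding (1948) decomposition $\phi=\sum_{I\subseteq[r]}\phi_I$. Here $\phi_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Then $\hat\Pi_j\phi_I$ is zero for $j\in I$ and equals $\hat\Pi\phi_I$ otherwise. The estimator therefore equals

$$
\bar\phi-\sum_{|I|\ge2}(|I|-1)\,\hat\Pi\phi_I .
$$

As in B.1, the terms are centered and uncorrelated, with $\mathbb E\|\hat\Pi\phi_I\|^2=b^{-|I|}\|\phi_I\|_2^2$. Since $(a-1)^2\le4^{a-2}$ for integers $a\ge2$, the mean squared error is at most $\operatorname{Var}(\phi)/b^2$. ∎

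## Appendix C. Analysis of the Smooth Objective

### C.1 Auxiliary Lemmas

**Lemma C.1.** *For all $v,x$, we have $\|\nabla f(v)-\nabla f(x)\|_2^2\le2LB(v,x)$.*

*Proof.* For a single convex $L$-smooth function, this is part of Theorem 2.1.5 of Nesterov (2004). Average over pairs. ∎

**Lemma C.2.** *Let $\Phi$ be convex on $W$, and let $\bar w^\ell$ be the average of $w$ over the last level-$\ell$ block. Then*

$$
\sum_t\big[\Phi(u_t^\ell)-\Phi(w_t)\big]\le2^\ell\big[\Phi(w_0)-\Phi(\bar w^\ell)\big].
$$

*The same holds for $x_t$ and its anchors $v_t^\ell$.*

*Proof.* Let $a_j$ be the average over the $j$-th block, with $a_0=w_0$. By Jensen's inequality, that block contributes at most $2^\ell[\Phi(a_{j-1})-\Phi(a_j)]$. Sum over $j$. ∎

### C.2 Proof of Lemma 4.2

By convexity,

$$
F(x_t)-F_*\le\langle\nabla F(x_t),x_t-w_t\rangle+\langle g_t,w_t-w_*\rangle+\langle\nabla F(x_t)-g_t,w_t-w_*\rangle .\tag{5}
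$$

Step 4 gives $x_t-w_t=\beta\sum_\ell p_\ell(v_t^\ell-x_t)$. Hence

$$
\langle\nabla F(x_t),x_t-w_t\rangle=\beta\sum_\ell p_\ell\big[F(v_t^\ell)-F(x_t)-B(v_t^\ell,x_t)\big].
$$

Apply Lemma C.2 with $\Phi=F-F_*$, which is nonnegative on $W$. Since $\sum_\ell2^\ell p_\ell=2J$,

$$
\sum_t\langle\nabla F(x_t),x_t-w_t\rangle\le2J\beta\Delta_0-\beta\sum_\ell V_\ell .\tag{6}
$$

The optimality condition of Step 3 gives

$$
\begin{aligned}
\langle g_t,w_t-w_*\rangle&\le\alpha\sum_\ell p_\ell\langle w_t-u_t^\ell,\,w_*-w_t\rangle\\
&=\frac\alpha2\sum_\ell p_\ell\big[\|u_t^\ell-w_*\|^2-\|w_t-w_*\|^2-\|w_t-u_t^\ell\|^2\big].
\end{aligned}
$$

Apply Lemma C.2 with $\Phi=\|\cdot-w_*\|^2$. Keep its negative term only at level $0$, where $p_0=1$ and $\bar w^0=w_T$. This yields

$$
\sum_t\langle g_t,w_t-w_*\rangle\le J\alpha\|w_0-w_*\|^2-\frac\alpha2\|w_T-w_*\|^2-\frac\alpha2\sum_\ell U_\ell .\tag{7}
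$$

Sum (5) over $t$ and substitute (6) and (7). ∎

### C.3 Proof of Lemma 4.3

Put $\delta_t=\nabla F(x_t)-\nabla F(x_{t-1})$, so that $\delta_0=0$. Let $e_t^\ell$ be the value of $g^\ell$ at step $t$ minus the mean it estimates. By (4),

$$
\nabla F(x_t)-g_t=\delta_t-c_t-\sum_{\ell=0}^Je_t^\ell .
$$

We bound each contribution using $\langle a,b\rangle\le\|a\|^2/\eta+\eta\|b\|^2/4$ for $\eta>0$.

**Extrapolation term.** Given the steps before $t$, the vector $c_t$ has mean $\delta_{t-1}$. Therefore $\mathbb E\langle c_t,w_{t-1}-w_*\rangle=\mathbb E\langle\delta_{t-1},w_{t-1}-w_*\rangle$, and telescoping gives

$$
\mathbb E\sum_t\langle\delta_t-c_t,w_t-w_*\rangle=\mathbb E\Big[\langle\delta_T,w_T-w_*\rangle-\sum_t\langle c_t,w_t-w_{t-1}\rangle\Big].
$$

An estimate of quality $1$ has second moment at most $\|\bar\phi\|^2+\operatorname{Var}(\phi)=\|\phi\|_2^2$. Lemma C.1 thus gives $\mathbb E\|c_t\|^2\le2L\,\mathbb EB(x_{t-2},x_{t-1})$. With Jensen's inequality, it also gives $\|\delta_T\|^2\le2LB(x_{T-1},x_T)$. These Bregman terms sum to $V_0$. Taking $\eta=\alpha$,

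$$
\mathbb E\sum_t\langle\delta_t-c_t,w_t-w_*\rangle\le\mathbb E\Big[\frac\alpha4\|w_T-w_*\|^2+\frac\alpha4U_0+\frac{2L}\alpha V_0\Big].\tag{8}
$$

**Decoupling at level $\ell$.** Condition on all steps before the level-$\ell$ block that contains $t$. This fixes $u_t^\ell$ and the function being estimated, while the draws for $g^\ell$ are fresh. Hence $\mathbb E\langle e_t^\ell,u_t^\ell-w_*\rangle=0$. Taking $\eta=\alpha p_\ell$,

$$
\begin{aligned}
-\mathbb E\sum_t\langle e_t^\ell,w_t-w_*\rangle&=-\mathbb E\sum_t\langle e_t^\ell,w_t-u_t^\ell\rangle\\
&\le\frac\alpha4\mathbb EU_\ell+\frac1{\alpha p_\ell}\sum_t\mathbb E\|e_t^\ell\|^2 .
\end{aligned}\tag{9}
$$

**Variance for $\ell<J$.** By (2),

$$
\mathbb E\|e_t^\ell\|^2\le4^{-\ell}\,\mathbb E\|\nabla f(v_t^\ell)-\nabla f(v_t^{\ell+1})\|_2^2 .
$$

Inserting $\nabla f(x_t)$ and applying Lemma C.1 twice gives

$$
\|\nabla f(v_t^\ell)-\nabla f(v_t^{\ell+1})\|_2^2\le4L\big[B(v_t^\ell,x_t)+B(v_t^{\ell+1},x_t)\big].
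$$

This inequality holds for every realization, so the dependence of $x_t$ on the draws causes no difficulty. Since $4^{-\ell}/p_\ell=p_\ell\le2p_{\ell+1}$,

$$
\frac1{\alpha p_\ell}\sum_t\mathbb E\|e_t^\ell\|^2\le\frac{4L}\alpha\,\mathbb E\big[V_\ell+2V_{\ell+1}\big].\tag{10}
$$

**Variance for $\ell=J$.** Optimality of $w_*$ gives $B(w_0,w_*)\le\Delta_0$. By Lemma C.1, $\operatorname{Var}(\nabla f(w_0))\le2\sigma^2+4L\Delta_0$. Since $p_J=J/T$,

$$
\frac1{\alpha p_J}\sum_t\mathbb E\|e_t^J\|^2\le\frac{T^2}{\alpha Jq}\big(2\sigma^2+4L\Delta_0\big).\tag{11}
$$

Add (8) to the sum of (9) over all levels, and substitute (10) and (11). Each $U_\ell$ has coefficient at most $\alpha/2$. The coefficient of $V_0$ is $6L/\alpha$, and that of every other $V_\ell$ is at most $12L/\alpha$. All these quantities are nonnegative, so the lemma follows. ∎

### C.4 Convergence Analysis of a Single Stage

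We prove Lemma 4.4. Combine Lemmas 4.2 and 4.3, using $\beta=12L/\alpha$. Divide by $T$ and apply Jensen's inequality to get

$$
\mathbb EF(\bar x)-F_*\le\frac{\alpha\|w_0-w_*\|^2+2\beta\Delta_0}\tau+\frac\tau{\alpha q}\big(2\sigma^2+4L\Delta_0\big).
$$

Substitute $\alpha$ and $\beta$. The coefficient of $\Delta_0$ is $\frac18+\frac{\tau^2}{48q}\le\frac16$, and the other terms are as claimed.

Level $\ell<J$ makes $T/2^\ell$ calls of quality $4^\ell$, contributing $T$ to the budget. The $T$ calls for $c_t$ contribute $T$, and the top level contributes $\sqrt q$. The number of calls is $T+\sum_{\ell=0}^JT2^{-\ell}\le3T$. ∎

### C.5 Main Proof of Theorem 4.5

**Initialization.** Under (S1), smoothness, convexity and the choice of $y_0$ give

$$
F(y_0)-F_*\le\langle\nabla F(y),y_0-w_*\rangle+\tfrac12LR^2\le R\|\nabla F(y)-g\|+\tfrac12LR^2 .
$$

We have $\operatorname{Var}(\nabla f(y))^{1/2}\le\sigma+LR$, so $\mathbb E\|\nabla F(y)-g\|\le LR/2$. Thus $\mathbb EF(y_0)-F_*\le\Delta$. The budget of this call is $2+2\sigma/(LR)\le2+2\sigma R/\epsilon$. Under (S2), the bound on $F(y_0)-F_*$ is assumed.

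**Accuracy.** Suppose $\mathbb EF(y_{k-1})-F_*\le2\epsilon_k$. Then $\mathbb E\|y_{k-1}-w_*\|^2\le\rho_k^2$, by the diameter bound or by strong convexity. Apply Lemma 4.4 conditionally on $y_{k-1}$ and take expectations. By the choice of $\tau_k$ and $q_k$, each of its three terms is at most $\epsilon_k/3$. By induction, $\mathbb EF(y_K)-F_*\le2^{-K}\Delta\le\epsilon$.

**Cost.** Put $A_k=\sqrt{L\rho_k^2/\epsilon_k}$. This equals $2^{k/2}$ under (S1) and $2\sqrt\kappa$ under (S2), so $A_k\ge1$. Minimality of $J_k$ gives $\tau_k\le48A_k$ and $J_k=O(\lg A_k)$.

Stage $k$ therefore makes $O(A_k\lg A_k)$ calls. Its budget is

$$
(J_k+1)J_k\tau_k+\sqrt{q_k}=O\big(A_k\lg^2A_k+\sigma\rho_k/\epsilon_k\big).
$$

Under (S1), both terms grow geometrically in $k$. Under (S2), the first is the same in all $K$ stages, and the second equals $2\sigma/\sqrt{\mu\epsilon_k}$, which grows geometrically. Summing and using $\epsilon_K>\epsilon/2$ proves the theorem. ∎

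## Appendix D. Analysis of the Nonsmooth Objective

### D.1 Proof of Theorem 5.2

The Moreau envelope of a convex $G$-Lipschitz function is convex, $G$-Lipschitz and $1/\lambda$-smooth. It also satisfies $0\le\psi-\psi^\lambda\le\lambda G^2/2=\epsilon/2$ (see Beck and Teboulle, 2012). Accuracy $\epsilon/2$ for the smoothed problem therefore gives accuracy $\epsilon$ for (1). The regularizer is common to all pairs, so we may take $\sigma=G$ in both settings.

Under (N1), apply case (S1) of Theorem 4.5 with $L=G^2/\epsilon$. Then $A=\sqrt2\,\Lambda$.

Under (N2), apply case (S2) with $L=G^2/\epsilon+\mu$, so that $\kappa=1+\Lambda^2$. The initial gap is at most $\max_{a\ge0}(Ga-\mu a^2/2)=G^2/(2\mu)$. Take this value as $\Delta$. Its ratio to the target $\epsilon/2$ is $\Lambda^2\ge1$. ∎

### D.2 Proof of Theorem 5.3

Let $I=\lfloor\log_2n\rfloor$. For $i=1,\dots,I$, set

$$
n_i=\lfloor2^{-i}n\rfloor,\qquad\mu_i=\frac{4^iG}{R\sqrt n},\qquad\eta_i=\frac{G^2}{\mu_in_i}\le2^{1-i}\frac{GR}{\sqrt n}.
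$$

Since $\sum_in_i\le n$, phase $i$ can be given its own $n_i$ examples from each side. Let $\hat{\mathcal L}_i$ be their pairwise empirical risk.

Start from any $y_0\in W$. In phase $i$, apply Theorem 5.2 in setting (N2) to

$$
\hat{\mathcal L}_i(w)+\frac{\mu_i}2\|w-y_{i-1}\|^2
$$

with accuracy $\eta_i$, and call the output $y_i$. Here $\Lambda=\sqrt{n_i}$, so the total budget is $O(\sqrt n\lg^3n)$. Let $\hat y_i$ be the exact minimizer in phase $i$. Strong convexity gives

$$
\mathbb E\|y_i-\hat y_i\|^2\le2\eta_i/\mu_i .\tag{12}
$$

We next use the standard stability argument (Bousquet and Elisseeff, 2002; Agarwal and Niyogi, 2009). Condition on the earlier phases. Replacing one example changes the objective by a $2G/n_i$-Lipschitz function, so it moves $\hat y_i$ by at most $2G/(\mu_in_i)$.

Now replace both members of a pair by independent copies. The new minimizer has the same law as $\hat y_i$ and is independent of that pair. Its loss on the pair differs from that of $\hat y_i$ by at most $4\eta_i$. Averaging over pairs gives $\mathbb E[\mathcal L(\hat y_i)-\hat{\mathcal L}_i(\hat y_i)]\le4\eta_i$. By optimality of $\hat y_i$, every $u\in W$ determined by the earlier phases therefore satisfies

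$$
\mathbb E\big[\mathcal L(\hat y_i)-\mathcal L(u)\big]\le\frac{\mu_i}2\,\mathbb E\|u-y_{i-1}\|^2+4\eta_i .
$$

For $i=1$, let $u$ minimize $\mathcal L$. For $i>1$, take $u=\hat y_{i-1}$; by (12), the first term on the right is then at most $4\eta_{i-1}$. Finally, $n_I=1$ and (12) give $G\,\mathbb E\|y_I-\hat y_I\|\le\sqrt2\,\eta_I$. Adding these bounds,

$$
\mathbb E\mathcal L(y_I)-\min_W\mathcal L\le\frac{\mu_1R^2}2+8\sum_i\eta_i+\sqrt2\,\eta_I\le(2+16+\sqrt2)\frac{GR}{\sqrt n}.\qquad∎
$$

## Appendix E. Analysis of the Lower Bounds

### E.1 Proof of Theorem 6.1

View the losses as an array with $N=64(1+s_1)(1+s_2)$ entries. A release reveals one row or one column, so the algorithm sees at most $N/4$ entries. Denote its output by $\hat w$. In (S1) and (N1), take $W=[-R/2,R/2]$. In (S2) and (N2), take $W=\mathbb R$ and $y_0=0$.

**Random signs.** Let $M_{ij}$ be independent uniform signs with sum $S$. Let $\gamma=\sigma$ in the smooth settings and $\gamma=G$ in the nonsmooth ones.

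Given everything the algorithm has seen, the unseen signs remain independent and uniform. Let $Y$ be the sum of the seen signs. Revealing them one at a time gives a martingale with at most $N/4$ unit increments, so $\mathbb EY^2\le N/4$. Given the final view, $S$ has mean $Y$ and variance at least $3N/4$.

In (S1) and (N1), let the $(i,j)$ loss be $\gamma M_{ij}w$. Hölder's inequality gives

$$
\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{N/3}.
$$

Hence

$$
\begin{aligned}
\mathbb E[F(\hat w)-F_*]&=\frac\gamma N\,\mathbb E\Big[Y\hat w+\frac R2|S|\Big]\\
&\ge\frac{\gamma R}{2N}\Big(\sqrt{N/3}-\sqrt{N/4}\Big)\ge\frac{\gamma R}{26\sqrt N}.
\end{aligned}\tag{13}
$$

In (S2) and (N2), add $\mu w^2/2$ to every loss. The initial gap is at most $\gamma^2/(2\mu)$, which is at most $\Delta$ in (S2). The conditional variance of $S$ gives

$$
\mathbb E[F(\hat w)-F_*]=\frac\mu2\,\mathbb E\Big(\hat w+\frac{\gamma S}{\mu N}\Big)^2\ge\frac{3\gamma^2}{8\mu N}.\tag{14}
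$$

**One hidden pair.** Choose a uniform entry and an independent uniform sign $\theta$. Give that entry the loss $\frac a2(w-\theta\rho)^2$, where $0<a\le L$ and $\pm\rho\in W$. Set all other losses to zero. All gradients vanish at the optimum, so the variance condition holds for every $\sigma$.

Compare the run with a run on the all-zero array that uses the same random bits. With probability at least $3/4$, the latter does not reveal the chosen entry. On that event, the two runs coincide and $\hat w$ is independent of $\theta$. Thus

$$
\mathbb E[F(\hat w)-F_*]\ge\frac34\cdot\frac{a\rho^2}{2N}.
$$

In (S1), take $a=L$ and $\rho=R/2$. This gives $N\ge3LR^2/(32\epsilon)$.

In (S2), suppose $N\le L/\mu$, and take $a=\mu N$ and $\rho^2=2\Delta/\mu$. The instance satisfies (S2), and the error is at least $3\Delta/4>\epsilon$. Hence $N>L/\mu$.

Together with (13) and (14), these bounds give $N=\Omega(\Lambda^2)$ in all four settings.

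**Population risk.** Let the two population distributions be uniform on the rows and on the columns of the random-sign array, with $\gamma=G$. The sampled indices are independent of $M$ and may be given to the algorithm. Each release still reveals at most one row or column. Thus (13) holds for the population risk, with $\sqrt N=8\sqrt{(1+s_1)(1+s_2)}$. ∎

### E.2 Proof of Theorem 6.2

We use the following theorem of Chakrabarti and Regev (2012). Suppose two parties hold $X,X'\in\{\pm1\}^N$ and are promised that $|\langle X,X'\rangle|\ge\sqrt N$. Finding the sign of $\langle X,X'\rangle$ with probability at least $2/3$ requires $\Omega(N)$ bits.

Take $N=m^2$ and view $X,X'$ as $m\times m$ matrices. The $i$-th example of $\mathcal S_1$ consists of $i$ and the $i$-th row of $X$. The $j$-th example of $\mathcal S_2$ consists of $j$ and the $j$-th column of $X'$. Each example has at most $2m$ bits.

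The loss $GX_{ij}X'_{ij}w$ is a fixed function of $w$ and these two examples. On $W=[-R/2,R/2]$, it gives

$$
F(w)=Gw\,\langle X,X'\rangle/m^2 .
$$

Under the promise, any $w$ with $w\langle X,X'\rangle\ge0$ has error at least $GR/(2m)\ge3\epsilon$. By Markov's inequality, an output with accuracy $\epsilon$ has the sign opposite to $\langle X,X'\rangle$ with probability at least $2/3$. The protocol must therefore communicate $\Omega(m^2)$ bits. ∎
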